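# The sample complexity of moderate deviation probabilities for stochastic recursive equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many draws of the one-step noise are needed to estimate, to fixed relative accuracy, the probability that an $n$-step stochastic recursion ends in a convex set on the moderate deviations scale. The increments are available through a simulator that can be called at any state, and their first $k$ moments are known. If the logarithm of the probability is of order $-L$, with $1\ll L\ll n$, the answer is an explicit constant times $n^{1-k}L^{k+1}$ whenever this quantity diverges. It is thus of order $nL$ for a pure black box, $L^2$ if the drift is known, and $L^3/n$ if the covariance is known as well. We assume light-tailed, nondegenerate noise whose moment-generating function is twice continuously differentiable in the state. The matching lower bound covers all adaptive algorithms, provided the law of large numbers path does not revisit a point. In dimension at least two, we also find the threshold up to which the same order of draws suffices for the whole distribution on this scale. Only simulator calls are counted, and the estimators are not unbiased at fixed $n$.

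*Keywords:* Moderate deviations; rare event; sample complexity; black-box simulation; local asymptotic minimax bound

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F10, 62G20

## 1. Introduction

Consider the $\mathbb R^d$-valued recursion

$$X_{i+1}=X_i+\frac1n b(X_i)+\frac1n u_i(X_i),\qquad X_0=x_0,\tag{1.1}$$

driven by independent, identically distributed, centered random fields $u_i$. Events that require $X_n$ to lie at distance $\varepsilon$ from its law of large numbers limit, where $n^{-1/2}\ll\varepsilon\ll1$, have probability exponentially small in $L=n\varepsilon^2$ [7].

Dupuis and Johnson [8] designed importance sampling schemes for such events, with problems in mind where the event is only moderately rare but each sample is expensive. Their design uses only the drift $b$ and the noise covariance $A$. With an optimal subsolution, it needs $e^{o(L)}$ trajectories of $n$ draws each. Their work raises a more basic question. How much simulation does such a probability require, and how much is saved by knowing $b$ and $A$?

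We answer this question for convex targets, including the leading constant. An algorithm may request independent increments at states of its choice, and it is told their first $k$ moments as functions of the state. The number of requests that is necessary and sufficient for a fixed relative accuracy has the following order.

| Known in advance | Number of draws | Fewer than one trajectory when |
|---|---|---|
| nothing | $nL$ | never |
| $b$ | $L^2$ | $L\ll n^{1/2}$ |
| $b$ and $A$ | $L^3/n$ (for $L\gg n^{1/3}$) | $L\ll n^{2/3}$ |

Each known moment saves a factor $n/L$. With the drift alone, a probability $p$ costs order $\log^2(1/p)$ draws, however many steps the recursion has.

The result holds throughout the moderate range. It assumes a finite exponential moment, $C^2$ dependence on the state, and noise that is not concentrated on the zero set of a polynomial of degree $k+1$. The lower bound also assumes that the law of large numbers path is injective.

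The estimator uses no change of measure, and for $k\ge1$ it simulates no trajectory. It estimates the Hamiltonian near the most likely path and solves Hamilton's equations for this estimate. The difficulty is that $\log p$ is needed to bounded additive error, whereas the Gaussian approximation can be wrong by order $n\varepsilon^3$. Moreover, the most likely path depends on the unknown law of the noise and must itself be learned. We show that this takes a vanishing fraction of the budget.

There are two limitations. We count draws only, and not the deterministic work, which consists of ordinary differential equations and a $d$-dimensional integral. Also, unlike the estimators of [8], ours are biased at fixed $n$. The guarantees concern fixed accuracy and fixed $d$ as $n\to\infty$.

The subsolution method [9] has been extended to moderate deviations of other models in [11] and [15]. Importance sampling with error bounds sharper than logarithmic is studied in [14] and [18]. These methods need the law of the noise and generate complete samples. Splitting [5] works with a black box but still simulates all $n$ steps. Our constant for $k=0$ has the form of the variance under optimal particle allocation [1]. The sublinear simulation methods of [2] and [16] use known transition rates.

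Substituting an empirical moment-generating function into a tail approximation is an old idea for sums of random variables [6], [10], and its data requirements are discussed in [12]. Our sharp asymptotics follow the approach of Cramér [4] and Wentzell [19]. The projection that defines our constant comes from efficient estimation under moment constraints [13]. To our knowledge, the sample complexity for state-dependent dynamics has not been determined before.

Section 2 gives the assumptions, and Section 3 contains the constructions and theorems. Section 4 develops the sharp asymptotics. Section 5 evaluates the constant in two examples, and Section 6 proves the theorems.

## 2. Preliminaries

Let $\nu(\cdot\mid x)$ be the law of the increment $\xi=b(x)+u_i(x)$, and let $A(x)$ be its covariance. Set

$$M(x,\alpha)=\int e^{\langle\alpha,\xi\rangle}\nu(d\xi\mid x),\qquad H=\log M .$$

Fix an integer $r\ge2$ and constants $\lambda,K>0$.

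**Condition 2.1.** *The following hold.*

- *$\int e^{\lambda|\xi|}\nu(d\xi\mid x)\le K$ for all $x$.*
- *For each $\alpha\in\mathbb C^d$ with $|\alpha|\le\lambda$, the function $M(\cdot,\alpha)$ is $C^r$, with derivatives up to order $r$ bounded by $K$.*
- *$A(x)\ge K^{-1}I$ for all $x$.*

No density or lattice assumption is made. By Cauchy's formula, for small $\alpha$ every derivative of $H$ of order at most $r$ in $x$ is bounded. Since $H(x,0)=0$, both $H_x$ and $H_{xx}$ are $O(|\alpha|)$.

Define $X^0$, $\Phi$ and $\Sigma$ by

$$\dot X^0=b(X^0),\quad X^0(0)=x_0,\qquad \dot\Phi=-\Phi\,\nabla b(X^0),\quad \Phi(1)=I,\qquad \Sigma=\int_0^1\Phi A(X^0)\Phi^\top dt .$$

Fix an integer $k\ge0$ and a sequence $\varepsilon=\varepsilon_n$. We assume throughout that

$$\varepsilon\to0,\qquad L=n\varepsilon^2\to\infty,\qquad \Lambda=n\varepsilon^{k+1}\to\infty .\tag{2.1}$$

In the notation of [8], $L=a(n)^{-2}$. Note that $\Lambda^2=n^{1-k}L^{k+1}$, and that the last requirement in (2.1) is automatic for $k\le1$.

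Let $D$ be a closed convex set with nonempty interior and $0\notin D$. For given points $\bar y_n$, the quantity to be estimated is

$$p_n=\mathbb P(X_n\in B_n),\qquad B_n=\bar y_n+\varepsilon D .$$

An algorithm could be accurate for one kernel by guessing the answer, so we require accuracy for nearby kernels too.

**Definition 2.1.** A sequence of kernels $\nu_n$ is *admissible with limit $\nu$* if $\nu$ and all $\nu_n$ satisfy Condition 2.1, $M_n\to M$ uniformly on $\mathbb R^d\times\{|\alpha|\le\lambda\}$, and the law of large numbers path of $\nu_n$ ends within $o(\varepsilon)$ of $\bar y_n$. The $n$th recursion then uses $\nu_n$.

Along such a sequence all moments converge uniformly in $x$. So does $\nabla b_n$, because second derivatives are bounded. Hence $X^0$, $\Phi$ and $\Sigma$ converge.

**Definition 2.2.** An *algorithm of level $k$* is given $n,\varepsilon,x_0,\bar y_n,D,r,\lambda,K$ and the functions $x\mapsto\int\xi^\beta\nu_n(d\xi\mid x)$ for $|\beta|\le k$. A *call* at $x$ returns a fresh draw from $\nu_n(\cdot\mid x)$. The states may be chosen adaptively and at random.

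We now define the constant in terms of the limit kernel $\nu$. Let $y_D$ minimize $\frac12\langle y,\Sigma^{-1}y\rangle$ over $D$, and set

$$\theta(t)=\Phi(t)^\top\Sigma^{-1}y_D,\qquad \psi_t(\xi)=\frac{\langle\theta(t),\xi\rangle^{k+1}}{(k+1)!}.$$

In $L^2(\nu(\cdot\mid X^0(t)))$, let $\pi_t$ be the projection of $\psi_t$ onto the polynomials of degree at most $k$. Put

$$\sigma(t)=\|\psi_t-\pi_t\|_{L^2},\qquad \sigma=\int_0^1\sigma(t)\,dt .\tag{2.2}$$

**Condition 2.2.** *For each $t\in[0,1]$, no nonzero polynomial of degree at most $k+1$ vanishes $\nu(\cdot\mid X^0(t))$-almost surely.*

For $k=0$ this follows from Condition 2.1. It makes $\pi_t$ continuous in $t$, and $\sigma(t)$ continuous and positive.

A *characteristic* of a Hamiltonian $G(t,x,\alpha)$ ending at $y$ is a path $z=(x,\alpha)$ with

$$\dot x=G_\alpha,\qquad\dot\alpha=-G_x,\qquad x(0)=x_0,\qquad x(1)=y .$$

The *action* of a path is $I_G(z)=\int_0^1(\langle\alpha,\dot x\rangle-G)\,dt$. Section 4 shows that for $y$ near $X^0(1)$, the Hamiltonian $H$ has a unique characteristic $z_y=(x_y,\alpha_y)$ near $(X^0,0)$. We write $V(y)$ for its action.

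The norm of a path is the supremum norm. Constants $c,C$ never depend on $n$, and estimates are asserted for large $n$.

## 3. Empirical Hamiltonians and sample complexity

### 3.1. Estimating the Hamiltonian

Let $M^{(k)}$ and $H^{(k)}$ be the Taylor polynomials of degree $k$ of $M$ and $H$ at $\alpha=0$. Both are known at level $k$. It remains to estimate $R=H-H^{(k)}$.

Let $\mathbb A$ be the Hilbert space of real power series $g=\sum_\beta g_\beta\alpha^\beta$ with

$$\|g\|^2=C_d\sum_\beta g_\beta^2\,\lambda_1^{2|\beta|}(1+|\beta|)^{2d}<\infty .$$

This is a Sobolev norm of order $d$ on a $d$-dimensional torus. We may therefore choose $C_d$, independently of $\lambda_1$, so that $\|fg\|\le\|f\|\|g\|$. Put $q=16(d+1)$. By Cauchy's estimates, we can fix $\lambda_1$ so small that

$$\|M(x,\cdot)-1\|\le\tfrac14,\qquad \|e^{\langle\cdot,\xi\rangle}\|\le Ce^{\lambda|\xi|/q},\qquad \|\partial_x^aR(x,\cdot)\|\le C\quad(|a|\le r).\tag{3.1}$$

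Write $\exp_k(u)=\sum_{j>k}u^j/j!$. Given $m$ draws at $x$, define

$$\hat M=M^{(k)}(x,\cdot)+\frac1m\sum_{i=1}^m\exp_k\langle\cdot,\xi_i\rangle,\qquad \hat R=\log\hat M-H^{(k)}(x,\cdot),\tag{3.2}$$

except that $\hat R=0$ if $\|\hat M-1\|>\frac12$. Like $R$, the series $\hat R$ has no terms of degree at most $k$.

Fix a finite symmetric set $\mathcal V\subset\mathbb R^d$ on which no nonzero polynomial of degree at most $r-1$ vanishes. Write the least squares fit of such a polynomial to data $(g_v)_{v\in\mathcal V}$ as $\sum_vP_v(\cdot)g_v$. For $r=2$, each $P_v$ is affine and $P_v(0)=1/|\mathcal V|$.

The constants $\varrho,C_1,C_2,\lambda_2$ below are fixed in Sections 4 and 6. They depend only on the data given to the algorithm.

**Construction 3.1.** A *run* takes a path $\hat x$, a resolution $s$, a budget $N$, and positive weights $w_1,\dots,w_J$ with average $1$, where $J=\lceil1/s\rceil$. The weights equal $1$ unless specified.

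Divide $[0,1]$ into equal intervals $T_j$ with midpoints $t_j$, and put $c_j=\hat x(t_j)$. For each $j$ and $v\in\mathcal V$, compute $\hat R_{jv}$ by (3.2) from $m_j=\lceil Nw_j/(J|\mathcal V|)\rceil$ calls at $c_j+sv$. On the region $t\in T_j$, $|x-c_j|\le C_1s$, $|\alpha|\le\lambda_2$, define

$$\hat H(t,x,\alpha)=H^{(k)}(x,\alpha)+\sum_vP_v\Big(\frac{x-c_j}{s}\Big)\hat R_{jv}(\alpha).$$

For $y$ in

$$\mathcal Y=\{y:\ |y-\hat x(1)|\le2s,\ |y-\bar y_n|\le\varrho\varepsilon\},$$

let $\hat z_y$ be the characteristic of $\hat H$ in this region that ends at $y$, and let $\hat V(y)$ be its action. Compute $\hat\Sigma$ in the same way as $\Sigma$, using $\hat H_{\alpha x}(t,c_j,0)$ and $\hat H_{\alpha\alpha}(t,c_j,0)$ in place of $\nabla b$ and $A$. Finally, set

$$\hat g(y)=n^{d/2}\det(2\pi\hat\Sigma)^{-1/2}e^{-n\hat V(y)} .$$

### 3.2. The adaptive estimator

Let $\omega=\min(L,\Lambda,1/\varepsilon)^{1/(10r)}$, which tends to infinity. Call a run *final* if

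$$s=(\omega\Lambda)^{-1/r},\qquad N=\lceil\gamma\Lambda^2\rceil,$$

where $\gamma>0$ is fixed.

**Construction 3.2.** Take $r=2$.

1. *Initial path.* If $k\ge1$, let $\hat x$ be the law of large numbers path. If $k=0$, let $\hat x$ interpolate one simulated trajectory.

2. *Localization.* Put $s_l=2^l(\omega/\Lambda)^{1/2}$, and let $l^*$ be the least $l\ge0$ with $s_l\ge C_2\varepsilon$. For $l=l^*,\dots,0$, perform a run with path $\hat x$, resolution $s_l$ and budget $N_l=\lceil2^ls_l^{-4}\rceil$. After each run, minimize $\hat V$ over $B_n\cap\mathcal Y$, and let $(\hat x,\hat\alpha)$ be the characteristic of $\hat H$ ending at a minimizer.

3. *Allocation.* Make $\lceil\Lambda\rceil$ calls at each center $c_j$ of the final run along $\hat x$. On these draws, regress $\langle\hat\alpha(t_j)/\varepsilon,\xi\rangle^{k+1}/(k+1)!$ on the polynomials of degree at most $k$. Let $\hat\pi_j$ be the fitted polynomial, and take $w_j$ proportional to the root mean square residual.

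4. *Estimation.* Perform the final run with these weights. For a call in cell $j$ made at $x$, record $\hat\pi_j(\xi)-\int\hat\pi_j\,d\nu_n(\cdot\mid x)$, where the integral is known. Average within each cell and then over the cells to obtain $\Gamma$. Return
$$\hat p_n=e^{-\Lambda\Gamma}\int_{B_n\cap\mathcal Y}\hat g(y)\,dy .$$

If any step is undefined, return $1$.

Below, $\mathcal N$ is a standard normal variable, and (2.1) is in force.

**Theorem 3.1.** *Construction 3.2 makes at most $(\gamma+o(1))\Lambda^2$ calls. For every admissible sequence whose limit satisfies Condition 2.2,*

$$\log(\hat p_n/p_n)\ \Rightarrow\ \sigma\gamma^{-1/2}\mathcal N .$$

**Theorem 3.2.** *Let $\nu$ satisfy Condition 2.2, and Condition 2.1 with $(2\lambda,K/2)$ in place of $(\lambda,K)$. Assume that $X^0$ is injective on $[0,1]$ and that $\bar y_n=X^0(1)+o(\varepsilon)$. For every algorithm of level $k$ that makes at most $(\gamma+o(1))\Lambda^2$ calls, and every $\delta>0$,*

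$$\sup_{(\nu_n)}\ \limsup_{n\to\infty}\ \mathbb P\big(|\log(\hat p_n/p_n)|>\delta\big)\ \ge\ \mathbb P\big(\sigma\gamma^{-1/2}|\mathcal N|>\delta\big).$$

*The supremum is over admissible sequences with limit $\nu$. The bound remains true if a call may instead request a draw from the tilted law proportional to $e^{\langle\alpha,\xi\rangle}\nu_n(d\xi\mid x)$, with $|\alpha|$ bounded by a deterministic null sequence.*

Together the two theorems identify the optimal budget. For accuracy $\delta$ with confidence $\mathbb P(|\mathcal N|\le z)$, it is

$$(1+o(1))\,\frac{z^2\sigma^2}{\delta^2}\,n^{1-k}L^{k+1}.$$

Access to draws from the tilted laws used in [8], without their normalizing constants, does not lower it.

The last theorem concerns all events at once. Put $\ell=\varepsilon^{-1/2}$ and tile $\mathbb R^d$ by half-open cubes of side $\ell/n$. For any fixed $\varrho\ge4$, let $\mathcal Q$ be the set of cubes contained in $\{|y-\bar y_n|\le\varrho\varepsilon\}$. For estimates $\hat p(Q)$, define

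$$\mathcal E_n=\max_{Q\in\mathcal Q}\Big|\log\frac{\hat p(Q)}{\mathbb P(X_n\in Q)}\Big| .$$

**Theorem 3.3.** *(a) If $\Lambda\varepsilon^r\to0$, there is an algorithm of level $k$ that makes $(\gamma+o(1))\Lambda^2$ calls and, for every admissible sequence and every $\delta>0$, satisfies*

$$\limsup_{n\to\infty}\mathbb P(\mathcal E_n>\delta)\le\frac{C}{\delta\sqrt\gamma}.$$

*Here $C$ depends only on $d,k,r,\lambda,K,\varrho$.*

*(b) Suppose that $\Lambda\varepsilon^r\to\infty$, that $d\ge2$, and that $K$ is large enough in terms of $d$ and $\lambda$. There are $\delta>0$ and points $\bar y_n$ such that every algorithm of level $k$ making $O(\Lambda^2)$ calls has $\limsup\mathbb P(\mathcal E_n>\delta)\ge\frac12$ for some admissible sequence.*

Part (a) covers arbitrary unions of these cubes, with no convexity. For $\varrho$ large, it also covers expectations of $\exp\{-LG((X_n-\bar y_n)/\varepsilon)\}$ with $G$ Lipschitz and bounded below. Indeed, the exponent varies by $O(\sqrt\varepsilon)$ on a cube, and (4.6) below controls the exterior of the ball.

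## 4. Characteristics and sharp asymptotics

In this section all objects refer to the $n$th kernel of an admissible sequence.

### 4.1. Perturbing the Hamiltonian

Write Hamilton's equations as $\dot z=\mathsf J\nabla G$, and put $\mathsf Q(t)=\nabla^2H(X^0(t),0)$. Superscripts $x$ and $\alpha$ denote the two components of a path.

**Lemma 4.1.** *There are $\eta_0,C>0$ with the following property. Let $G$ be piecewise constant in $t$ and $C^2$ in $z$ on closed convex sets $\mathcal R_t$, with $\|\nabla^2G-\mathsf Q\|\le\eta\le\eta_0$ there.*

*(a) If characteristics $z,z'$ in $\mathcal R$ end at $y,y'$, then $\|z'-z\|\le C|y'-y|$ and*

$$\alpha'(t)-\alpha(t)=\Phi(t)^\top\Sigma^{-1}(y'-y)+O(\eta|y'-y|),$$

$$I_G(z')-I_G(z)=\langle\alpha(1),y'-y\rangle+O(|y'-y|^2).$$

*(b) Let $z'$ be any Lipschitz path with $x'(0)=x_0$, and put $f(t)=\int_0^t(\mathsf J\nabla G(z')-\dot z')$. Suppose that $\mathcal R_t$ contains the ball of radius $C\|f\|$ about $z'(t)$ for all $t$. Then there is a characteristic $z$ ending at $x'(1)$ with*

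$$\|z-z'\|\le C\|f\|,\qquad |I_G(z)-I_G(z')|\le C\|f\|^2+\|f^\alpha\|\int_0^1|\dot f^x|\,dt .$$

*Proof.* Consider the linear problem

$$\zeta(t)=\zeta(0)+\int_0^t\mathsf J\mathsf Q\zeta+g(t),$$

with $g$ continuous, $g(0)=0$, and $\zeta^x(0),\zeta^x(1)$ prescribed. When $g=0$ and $\zeta^x(0)=0$, we have $\zeta^\alpha(t)=\Phi(t)^\top\zeta^\alpha(1)$ and $\zeta^x(1)=\Sigma\zeta^\alpha(1)$. Since $\Sigma\ge cI$, variation of constants gives a unique solution in general, and

$$\|\zeta\|\le C(\|g\|+|\zeta^x(0)|+|\zeta^x(1)|).\tag{4.1}$$

The difference $\zeta$ of two characteristics solves this problem with $\|g\|\le\eta\|\zeta\|$. This proves the first two claims of (a).

For (b), map $\zeta$ to the solution with zero boundary data and

$$g=f+\int_0^\cdot\mathsf J\big[\nabla G(z'+\zeta)-\nabla G(z')-\mathsf Q\zeta\big].$$

By (4.1), this map is a contraction on a ball of radius $C\|f\|$ when $\eta_0$ is small. Its fixed point gives $z$.

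In either case, now put $\zeta=z'-z$. Integration by parts and Hamilton's equations for $z$ give

$$I_G(z')-I_G(z)=\langle\alpha(1),\zeta^x(1)\rangle+\int_0^1\langle\zeta^\alpha,\dot\zeta^x\rangle\,dt+O(\|\zeta\|^2).$$

In (a) we have $\dot\zeta=O(\|\zeta\|)$, which finishes that case. In (b), $\zeta^x(1)=0$, and both $\zeta+f$ and its derivative are $O(\|f\|)$. A further integration by parts shows that the integral equals $\int\langle f^\alpha,\dot f^x\rangle\,dt+O(\|f\|^2)$. ∎

Condition 2.1 gives

$$\|\nabla^2H(x,\alpha)-\mathsf Q(t)\|\le C(|x-X^0(t)|+|\alpha|).\tag{4.2}$$

Apply the lemma to $H$ and $z'(t)=(X^0(t)+t(y-X^0(1)),0)$. It shows that $z_y$ exists and is Lipschitz in $y$ on a fixed ball about $X^0(1)$. On a possibly smaller ball, $V$ is uniformly strongly convex and

$$\nabla V(y)=\alpha_y(1),\qquad \alpha_y(t)=\Phi(t)^\top\Sigma^{-1}(y-X^0(1))+O(|y-X^0(1)|^2).\tag{4.3}$$

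Next take $G=H+\Delta$ and $z'=z_y$. Then $f^x=\int_0^\cdot\Delta_\alpha$ and $f^\alpha=-\int_0^\cdot\Delta_x$, both evaluated along $z_y$. Whenever Lemma 4.1(b) applies, the action $V_G(y)$ of the resulting characteristic satisfies

$$\begin{aligned}|\nabla V_G(y)-\nabla V(y)|&\le C\|f\|,\\ V_G(y)-V(y)&=-\int_0^1\Delta(t,z_y)\,dt+O\Big(\|f\|^2+\|f^\alpha\|\int_0^1|\Delta_\alpha|\,dt\Big).\end{aligned}\tag{4.4}$$

Since $f$ is a time integral, independent sampling errors in different cells will average out in it.

### 4.2. A local limit theorem

Put $g_n(y)=n^{d/2}\det(2\pi\Sigma)^{-1/2}e^{-nV(y)}$.

**Proposition 4.1.** *Uniformly over cubes $Q$ of side $\ell/n$ whose center $y$ is within any fixed multiple of $\varepsilon$ of $X^0(1)$,*

$$\mathbb P(X_n\in Q)=(1+o(1))\int_Qg_n .$$

*Proof. Change of measure.* Write $(x_i,\alpha_i)=z_y(i/n)$ and $U_i=n(X_i-x_i)$. Let $\bar{\mathbb P}$ be the law under which step $i\to i+1$ is exponentially tilted by $\alpha_{i+1}$. The function $\alpha_y$, its derivative, and the Lipschitz constant of its derivative are all $O(\varepsilon)$. Summation by parts and a Riemann sum therefore give

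$$\log\frac{d\mathbb P}{d\bar{\mathbb P}}=-nV(y)-\langle\alpha_n,U_n\rangle+\sum_{i<n}h_i(U_i)+O(\varepsilon),\tag{4.5}$$

where

$$h_i(U)=H(x_i+U/n,\alpha_{i+1})-H(x_i,\alpha_{i+1})+\langle\alpha_{i+1}-\alpha_i,U\rangle .$$

Hamilton's equations cancel the leading linear term, so

$$|h_i(U)|\le C\varepsilon\min\{|U|/n,\ (|U|+|U|^2)/n^2\}.$$

Under $\bar{\mathbb P}$, the increment $U_{i+1}-U_i$ has conditional mean $O((1+|U_i|)/n)$ and a uniformly bounded exponential moment. Gronwall's inequality and the exponential martingale inequality yield

$$\bar{\mathbb P}\Big(\max_i|U_i|>u\sqrt n\Big)\le Ce^{-c\min(u^2,\,u\sqrt n)} .\tag{4.6}$$

The choice $y=X^0(1)$ gives this bound under $\mathbb P$ as well. Since $\varepsilon\to0$, the measures

$$\mu_i(\cdot)=\bar{\mathbb E}\Big[\exp\Big(\sum_{j<i}h_j(U_j)\Big);\ U_i\in\cdot\Big]$$

have uniformly bounded total mass.

*Comparison with a Gaussian chain.* We use Lindeberg's method with a self-bounding step, in the spirit of [3]. Fix a smooth compactly supported $\chi$, a horizon $i\le n$, and $1\le\rho\le\sqrt i$. Define

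$$\varphi_i(U)=\chi(U/\rho),\qquad \varphi_j(U)=\mathbb E\,\varphi_{j+1}(U+\mathsf B_jU/n+G_j),$$

where $\mathsf B_j=H_{\alpha x}(x_j,\alpha_{j+1})$ and $G_j$ is centered Gaussian with covariance $\mathsf A_j=H_{\alpha\alpha}(x_j,\alpha_{j+1})$.

The covariance accumulated from $j$ to $i$ is comparable to $(i-j)I$. Put $\tau_j=\rho^2+i-j$. Differentiating $\chi$ when $i-j\le\rho^2$, and the Gaussian density otherwise, gives

$$|\nabla^p\varphi_j(U)|\le C\rho^d\tau_j^{-(d+p)/2}e^{-c|U|/\sqrt{\tau_j}},\qquad p\le3 .$$

Given $U_j=U$, the variable $U_{j+1}-U-\mathsf B_jU/n$ has mean $O(1/n+|U|^2/n^2)$ and covariance $\mathsf A_j+O(|U|/n)$. Its norm is at most $|\xi|+C+C|U|/n$.

Expand $\varphi_{j+1}$ to second order about $U+\mathsf B_jU/n$, for both the true and the Gaussian step. Use $\tau_j\le2n$, and absorb powers of $|U|/\sqrt{\tau_j}$ by decreasing $c$. This gives

$$\big|e^{h_j(U)}\bar{\mathbb E}[\varphi_{j+1}(U_{j+1})\mid U_j=U]-\varphi_j(U)\big|\le C\rho^d\tau_j^{-d/2}\Big(\tau_j^{-3/2}+\frac\varepsilon n\Big)e^{-c|U|/\sqrt{\tau_j}} .\tag{4.7}$$

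*Closing the estimate.* For a constant $\rho_0\ge1$, define the finite number

$$C_*=\max_{1\le i\le n}\ \sup_{\rho\ge\rho_0}\ (i/\rho^2)^{d/2}\mu_i(|U|\le\rho).$$

For $\rho\ge\rho_0$, we have

$$\int e^{-c|U|/\sqrt{\tau_j}}\,d\mu_j\le C(1+C_*)(\tau_j/i)^{d/2}.$$

When $j\ge i/2$, this follows by summing over annuli. When $j<i/2$, it follows from the mass bound and $\tau_j\ge i/2$. Integrating (4.7) against $\mu_j$ and summing over $j$ now gives

$$|\mu_i(\varphi_i)-\varphi_0(0)|\le C(1+C_*)(\rho^2/i)^{d/2}(1/\rho+\varepsilon).\tag{4.8}$$

Choose $\chi$ to dominate the indicator of the unit ball. We have $\varphi_0(0)\le C(\rho^2/i)^{d/2}$, and radii $\rho>\sqrt i$ are covered by the mass bound. Hence

$$C_*\le C+C(1+C_*)(1/\rho_0+\varepsilon).$$

For $\rho_0$ large, this shows that $C_*$ is bounded.

Finally take $i=n$ and $\rho=\ell$. Since $\ell\to\infty$ and $\ell/\sqrt n\to0$, (4.8) gives

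$$(n/\ell^2)^{d/2}\mu_n(\chi(\cdot/\ell))=\det(2\pi\Sigma)^{-1/2}\int\chi+o(1).$$

Approximate the indicator of the centered unit cube from above and below, and apply (4.5). On $Q$, both $\langle\alpha_n,U_n\rangle$ and the oscillation of $nV$ are $O(\varepsilon\ell)=o(1)$. The claim follows. ∎

**Lemma 4.2.** *Fix $\varrho$ large enough, and let $y^*$ minimize $V$ on $B=B_n\cap\{|y-\bar y_n|\le\varrho\varepsilon\}$.*

*(a) We have $p_n=(1+o(1))\int_Bg_n$, and $\alpha_{y^*}/\varepsilon\to\theta$ uniformly.*

*(b) Let $\mathcal Y$ be a convex set containing $B\cap\{|y-y^*|\le\rho_n\}$, where $\sqrt n\rho_n\to\infty$. If $W$ is $C^1$ and $\sup_{B\cap\mathcal Y}|\nabla W-\nabla V|=o(n^{-1/2})$, then*

$$\log\frac{\int_{B\cap\mathcal Y}e^{-nW}}{\int_Be^{-nV}}=-n(W-V)(y^*)+o(1).$$

*Proof.* (a) The convex set $B$ contains a ball of radius $c\varepsilon$. Dilate $B$ about the center of that ball by the factors $1\pm C\ell/(n\varepsilon)$. The larger copy contains every cube that meets $B$, and the smaller is covered by cubes contained in $B$. These dilations have Jacobian $1+o(1)$. They move points by $O(\ell/n)$, and so change $nV$ by $o(1)$. Proposition 4.1 therefore gives $\mathbb P(X_n\in B)\sim\int_Bg_n$.

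A fixed ball in $D$ shows that $\int_Bg_n\ge e^{-CL}$. By (4.6), $\mathbb P(X_n\in B_n\setminus B)\le Ce^{-c\varrho^2L}$. The constants in these two bounds do not depend on $\varrho$, so the second quantity is negligible for $\varrho$ large.

By (4.3), $\varepsilon^{-2}V(\bar y_n+\varepsilon y)\to\frac12\langle y,\Sigma^{-1}y\rangle$ locally uniformly. Thus $(y^*-\bar y_n)/\varepsilon\to y_D$, and (4.3) gives the limit of $\alpha_{y^*}/\varepsilon$.

(b) Let $Y$ have density proportional to $e^{-nV}1_B$. By optimality of $y^*$ and strong convexity, the function $e^{-nV(y)+cn|y-y^*|^2}1_B(y)$ is nonincreasing along rays from $y^*$. Hence $\sqrt n|Y-y^*|$ is stochastically dominated by the norm of a fixed Gaussian vector. The ratio equals

$$e^{-n(W-V)(y^*)}\,\mathbb E\big[1_{\mathcal Y}(Y)e^{o(1)\sqrt n|Y-y^*|}\big],$$

and the expectation tends to $1$. ∎

## 5. Examples

Lemma 4.2 and (4.3) give $\log(1/p_n)\sim\frac12L\int_0^1\langle\theta,A\theta\rangle\,dt$. We report the optimal number of calls for a limiting standard deviation $\delta$ of $\log\hat p_n$. In both examples the algorithm is not told the form of the noise distribution.

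### 5.1. Gaussian noise with known drift

Let $\nu(\cdot\mid x)$ be Gaussian and satisfy the hypotheses of Theorem 3.2. For $k=1$ we have $\sigma(t)=\langle\theta,A\theta\rangle/\sqrt2$. The optimal number of calls is therefore

$$(1+o(1))\,\frac{2\log^2(1/p_n)}{\delta^2}.$$

The leading term depends on $n$, $d$, $b$, $A$ and $D$ only through $p_n$.

### 5.2. Exponential noise

Take the model of [8, Section 5.1], in which $d=1$, $x_0=5$, $b(x)=-x$, and $u_i+1$ is standard exponential. Modify $b$ smoothly outside a large interval to make it bounded, and let $D$ be a half-line.

The monic Laguerre polynomial of degree $k+1$ has norm $(k+1)!$, so $\sigma=\int_0^1|\theta|^{k+1}dt$. For $k=1$, the optimal number of calls is $(4+o(1))\log^2(1/p_n)/\delta^2$. The two-sided event considered in [8] can be estimated by treating its two half-lines separately.

## 6. Proofs of the theorems

### 6.1. The error of one run

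Say that a run is *well placed* if $\|\hat x-x_{y_0}\|\le s$ for some $y_0$ with $|y_0-\bar y_n|\le\varrho\varepsilon$. Then $|y-y_0|\le3s$ for $y\in\mathcal Y$. We fix $C_1$ so that, in this situation,

$$|x_y(t)-c_j|\le C_1s/2\qquad\text{for }y\in\mathcal Y,\ t\in T_j .$$

Put $\Delta=\hat H-H$. The next lemma is conditional on the inputs of the run.

**Lemma 6.1.** *Consider a well placed run with $s$ small, $N\ge s^{1/2-2r}$, and weights bounded below by a positive constant. There are an event $\Omega$ with $\mathbb P(\Omega^c)\le Cs$ and a variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that the following holds. Put*

$$\kappa=Cs^r+N^{-1/2}\Xi,\qquad F=(\varepsilon^k+\varepsilon^{k+1}/s)\kappa .$$

*On $\Omega\cap\{F\le cs\}$ the run is well defined and $\|\hat\Sigma-\Sigma\|\le C(s^{1/8}+\varepsilon)$. Moreover, for all $y\in\mathcal Y$,*

$$\|\hat z_y-z_y\|+|\nabla\hat V(y)-\nabla V(y)|\le CF,\qquad \Big|\int_0^1\Delta(t,z_y)\,dt\Big|\le\varepsilon^{k+1}\kappa,\tag{6.1}$$

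$$\Big|\hat V(y)-V(y)+\int_0^1\Delta(t,z_y)\,dt\Big|\le C\big(F^2+\varepsilon^{2k+1}\kappa^2s^{-3/2}\big).\tag{6.2}$$

*Proof. One batch.* By (3.1) and the Marcinkiewicz–Zygmund inequality in Hilbert space, the estimate (3.2) satisfies $\mathbb E\|\hat M-M\|^q\le Cm^{-q/2}$. Expanding the logarithm in $\mathbb A$ gives $\|\hat R-R\|\le C\|\hat M-M\|$ and

$$\hat R-R=\frac{\hat M-M}{M}+O(\|\hat M-M\|^2).\tag{6.3}$$

Both statements also hold when $\hat R$ is set to zero, since then $\|\hat M-M\|\ge\frac14$. The independent errors $E_{jv}=\hat R_{jv}-R(c_j+sv,\cdot)$ therefore satisfy

$$\|\mathbb EE_{jv}\|\le\frac C{Ns}\le CN^{-1/2},\qquad \mathbb E\|E_{jv}\|^q\le C(Ns)^{-q/2}.\tag{6.4}$$

We will also use the following bound. If $g\in\mathbb A$ has no terms of degree at most $k$, then

$$|\nabla^pg(\alpha)|\le C\|g\|\,|\alpha|^{(k+1-p)_+}\qquad(p\le2,\ |\alpha|\le\lambda_1/2).\tag{6.5}$$

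*Second derivatives.* On $T_j$, write

$$\Delta=\Delta^0+\sum_vP_v\Big(\frac{x-c_j}{s}\Big)E_{jv},$$

where $\Delta^0$ is the error of the fit to exact data. The fit reproduces polynomials of degree $r-1$. Taylor's formula therefore gives $\|\partial_x^a\Delta^0\|\le Cs^{r-|a|}$ for $|a|\le2$.

Let $\Omega$ be the event that $\max_{j,v}\|E_{jv}\|\le s^{r-7/8}$. Since $(Ns)^{-1/2}\le s^{r-3/4}$, (6.4) gives $\mathbb P(\Omega^c)\le Cs^{q/8-1}\le Cs$. On $\Omega$,

$$\|\Delta\|+\|\Delta_x\|\le Cs^{1/8},\qquad\|\Delta_{xx}\|\le C .$$

For $r=2$, the second bound uses the fact that $P_v$ is affine. Together with (4.2) and (6.5), these bounds give

$$\|\nabla^2\hat H-\mathsf Q\|\le C(s^{1/8}+\varepsilon+|\alpha|).$$

This proves the claim about $\hat\Sigma$. We fix $\lambda_2$ so small that Lemma 4.1 applies to $\hat H$.

*Time integrals.* We claim that, along $z_y$, for all $y\in\mathcal Y$ and all $t$,

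$$\Big|\int_0^t\Delta\Big|\le\varepsilon^{k+1}\kappa,\qquad \Big|\int_0^t\Delta_\alpha\Big|\le\varepsilon^k\kappa,\qquad \Big|\int_0^t\Delta_x\Big|\le\frac{\varepsilon^{k+1}}s\kappa,\qquad \int_0^1|\Delta_\alpha|\le\frac{\varepsilon^k}{\sqrt s}\kappa .\tag{6.6}$$

Since $|\alpha_y|\le C\varepsilon$, the contributions of $\Delta^0$ and of $\mathbb EE_{jv}$ obey these bounds, by (6.4) and (6.5). The last bound follows from $\mathbb E\|E_{jv}\|\le C(Ns)^{-1/2}$.

Consider any of the first three integrals, and let $\beta$ be the factor multiplying $\kappa$ in its bound. Its centered part has the form

$$S(t,y)=\sum_{j,v}\mathcal T_{jv}(t,y)(E_{jv}-\mathbb EE_{jv}),$$

with deterministic linear maps $\mathcal T_{jv}$. By (6.5) and the Lipschitz dependence of $z_y$ on $y$,

$$\|\mathcal T_{jv}(t,y)-\mathcal T_{jv}(t',y')\|\le C\beta\Big(|T_j\cap[t,t']|+s\frac{|y-y'|}{s\wedge\varepsilon}\Big).$$

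The Marcinkiewicz–Zygmund inequality and (6.4) now give

$$\|S(t,y)-S(t',y')\|_{L^q}\le C\beta N^{-1/2}\Big(|t-t'|^{1/2}+\frac{|y-y'|}{s\wedge\varepsilon}\Big).$$

The convex set $\mathcal Y$ has diameter $O(s\wedge\varepsilon)$, and $S(0,y)=0$. Since $q>2(d+1)$, Kolmogorov's continuity estimate yields $\mathbb E\sup|S|\le C\beta N^{-1/2}$. This proves (6.6) for a suitable $\Xi$.

In (4.4) we thus have $\|f\|\le F$. If $F\le cs$, the ball required by Lemma 4.1(b) lies in the region of the run. That lemma and (4.4) give (6.1) and (6.2). ∎

For a final run, the choice of $\omega$ ensures that $N\ge s^{1/2-2r}$. We also have $\kappa=O_{\mathbb P}(1/\Lambda)$ and $s^2\ge1/(\omega\Lambda)$. Consequently,

$$nF^2=O_{\mathbb P}(L^{-1}+\omega\varepsilon^{k+1}),\qquad n\varepsilon^{2k+1}\kappa^2s^{-3/2}=O_{\mathbb P}(\omega^{3/4}\Lambda^{-1/4}),\qquad ns^2\to\infty .$$

The first two quantities tend to zero in probability. In particular, $F\le cs$ with probability tending to one. A well placed final run therefore satisfies $\hat\Sigma-\Sigma=o_{\mathbb P}(1)$ and, uniformly on $\mathcal Y$,

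$$|\nabla\hat V-\nabla V|=o_{\mathbb P}(n^{-1/2}),\qquad n(V-\hat V)(y)=n\int_0^1\Delta(t,z_y)\,dt+o_{\mathbb P}(1).\tag{6.7}$$

### 6.2. Proof of Theorem 3.1

*Number of calls.* Step 1 uses no calls if $k\ge1$, and $n=\Lambda^2/L$ calls if $k=0$. Step 2 uses $O(\sum_lN_l)=O(\Lambda^2/\omega^2)$ calls. Step 3 uses $O(\Lambda^{3/2}\omega^{1/2})$. Step 4 uses at most $N+J|\mathcal V|$. The total is at most $(\gamma+o(1))\Lambda^2$.

*Localization.* Write $z^*=(x^*,\alpha^*)=z_{y^*}$. By (4.6) and Lemma 4.1(a), we can fix $C_2$ so that, with probability tending to one, the initial path is within $C_2\varepsilon$ of every $x_y$ with $|y-\bar y_n|\le\varrho\varepsilon$.

Suppose that $\|\hat x-x^*\|\le s_l$ at the start of round $l$. The run is then well placed, and $y^*\in B\cap\mathcal Y$. Let $\hat y$ be the minimizer found in that round. On the event in Lemma 6.1, strong convexity and the two first-order optimality conditions give

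$$c|\hat y-y^*|^2\le\langle\nabla V(\hat y)-\nabla V(y^*),\hat y-y^*\rangle\le\langle\nabla V(\hat y)-\nabla\hat V(\hat y),\hat y-y^*\rangle .$$

By (6.1), it follows that $\|\hat z_{\hat y}-z^*\|\le CF$. In this round,

$$F\le Cs_l(s_l+\varepsilon)(1+2^{-l/2}\Xi).$$

Also $s_{l^*}\le\max(s_0,2C_2\varepsilon)$, so $\omega^2(s_{l^*}+\varepsilon)\to0$. By Markov's inequality, the new path is within $s_l/\omega^2\le s_l/2$ of $x^*$, except with conditional probability at most

$$Cs_l+C2^{-l/2}\omega^2(s_{l^*}+\varepsilon).$$

These probabilities sum to $o(1)$. With probability tending to one, Step 2 therefore ends with

$$\|\hat x-x^*\|\le s_0/\omega^2=s/\omega,\tag{6.8}$$

where $s=(\omega\Lambda)^{-1/2}$ is the final resolution.

In round $0$ we have $F=O_{\mathbb P}(\varepsilon^ks_0^2+\varepsilon^{k+1}s_0)$. This is $o_{\mathbb P}(\varepsilon)$, because $\varepsilon^ks_0^2=\varepsilon\omega/L$. Hence $\hat\alpha/\varepsilon\to\theta$ uniformly in probability.

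*Allocation.* Since $J/\Lambda\to0$, Chebyshev's inequality and a union bound show that the empirical moments in Step 3, up to order $2k+2$, are uniformly consistent. By Condition 2.2,

$$\max_j\Big(|\hat\pi_j-\pi_{t_j}|+|w_j-\sigma(t_j)/\sigma|\Big)\to0\quad\text{in probability},\tag{6.9}$$

where polynomials are compared coefficientwise.

*The limit law.* Condition on Steps 1–3. By passing to subsequences, we may assume that (6.8) and (6.9) hold deterministically. Lemma 4.2 and (6.7) give

$$\log(\hat p_n/p_n)=n\int_0^1\Delta(t,z^*)\,dt-\Lambda\Gamma+o_{\mathbb P}(1).$$

The term $\Delta^0$ contributes $O(\Lambda s^2)=O(1/\omega)$. The remainder in (6.3) contributes $O_{\mathbb P}(\Lambda/(Ns))=o_{\mathbb P}(1)$. What is left is a sum of independent centered terms, one for each call.

For a call at $x=c_j+sv$ and for $t\in T_j$, we have, uniformly,

$$\frac{\exp_k\langle\alpha^*(t),\xi\rangle}{\varepsilon^{k+1}M(x,\alpha^*(t))}=\psi_{t_j}(\xi)+o_{L^2}(1).$$

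Since $P_v$ is affine and $t_j$ is the midpoint of $T_j$, (6.8) gives

$$J\int_{T_j}P_v\Big(\frac{x^*(t)-c_j}s\Big)dt=\frac1{|\mathcal V|}+O(\omega^{-1}+s).$$

Make these two replacements, and replace $\hat\pi_j$ by $\pi_{t_j}$. The resulting error is a sum of independent centered variables with total variance $o(\Lambda^2/N)=o(1)$. Therefore

$$\log\frac{\hat p_n}{p_n}=\frac\Lambda J\sum_j\frac1{|\mathcal V|m_j}\sum_{\text{calls in cell }j}\Big[(\psi_{t_j}-\pi_{t_j})(\xi)-\mathbb E(\psi_{t_j}-\pi_{t_j})(\xi)\Big]+o_{\mathbb P}(1).$$

By (6.9), the variance of the sum is

$$\frac{\Lambda^2}{N}\cdot\frac1J\sum_j\frac{\sigma(t_j)^2+o(1)}{w_j}\ \longrightarrow\ \frac{\sigma^2}\gamma .$$

Each bracket has bounded fourth moment and a coefficient of order $1/\Lambda$. Lyapunov's central limit theorem completes the proof. ∎

### 6.3. Proof of Theorem 3.2

*A perturbation that preserves the known moments.* Fix $\eta\in(0,\sigma)$. We construct a function $\phi(x,\xi)$ that is a trigonometric polynomial in $\xi$, with frequencies of norm at most $\lambda$ and compactly supported $C^r$ coefficients. It will satisfy, for all $x$,

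$$\int\phi\,\xi^\beta\,\nu(d\xi\mid x)=0\quad(|\beta|\le k),\qquad \int\phi^2\,\nu(d\xi\mid x)\le1,\tag{6.10}$$

and also

$$\sigma':=\int_0^1\!\!\int\phi(X^0(t),\xi)\,\psi_t(\xi)\,\nu(d\xi\mid X^0(t))\,dt\ge\sigma-\eta .$$

Since $X^0$ is injective, the coefficients of $(\psi_t-\pi_t)/\sigma(t)$ are continuous functions on the curve $X^0([0,1])$. Extend them continuously, mollify, and multiply by a smooth cutoff with values in $[0,1]$ that equals $1$ on the curve and is supported close to it. This gives a polynomial $\Psi(x,\xi)$ that satisfies the three displayed requirements up to an arbitrarily small error, uniformly in $x$.

Put $S(\xi)=(\sin(\vartheta\xi_i)/\vartheta)_{i\le d}$. For small $\vartheta$, the same is true of $\Psi(x,S(\xi))$, and its frequencies have norm at most $\lambda$. The matrix

$$\Big(\int S(\xi)^\beta\xi^{\beta'}\nu(d\xi\mid x)\Big)_{|\beta|,|\beta'|\le k}$$

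is close to the Gram matrix of the monomials. It is therefore uniformly invertible near the curve. We can thus make the orthogonality in (6.10) exact by subtracting a polynomial in $S(\xi)$ of degree at most $k$, with small coefficients. These coefficients are $C^r$ in $x$, because the integrals involved are combinations of $\alpha$-derivatives of $M$ at imaginary points. Rescaling by a factor close to $1$ gives $\phi$.

For $\tau\in\mathbb R$, set

$$\nu_n^\tau(d\xi\mid x)=\Big(1+\frac\tau\Lambda\phi(x,\xi)\Big)\nu(d\xi\mid x).$$

For large $n$, these kernels satisfy Condition 2.1 and have the same first $k$ moments as $\nu$. Their law of large numbers path is $X^0$ if $k\ge1$, and is within $O(1/\Lambda)=o(\varepsilon)$ of $X^0$ if $k=0$. After changing finitely many terms, they form an admissible sequence.

*The change in probability.* Let $\Delta$ be the resulting change in $H$. By (6.10),

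$$\Delta(x,\alpha)=\frac\tau\Lambda\int\phi(x,\xi)\frac{\langle\alpha,\xi\rangle^{k+1}}{(k+1)!}\,\nu(d\xi\mid x)+O(|\alpha|^{k+2}/\Lambda).$$

Along the characteristics ending in $B$, we have $|\nabla\Delta|\le C\varepsilon^k/\Lambda=o(n^{-1/2})$. Let $p_n^\tau$ be the probability under $\nu_n^\tau$. Then (4.4) and Lemma 4.2 give

$$\log(p_n^\tau/p_n^0)=n\int_0^1\Delta(z_{y^*})\,dt+o(1)\ \longrightarrow\ \tau\sigma' .\tag{6.11}$$

*The available information.* The side information does not depend on $\tau$. Suppose the $i$th call is made at $x_i$, possibly with a tilt, and returns $\xi_i$. Let $\bar\phi_i$ be the conditional mean of $\phi(x_i,\xi_i)$ under $\tau=0$, and put $W_i=\phi(x_i,\xi_i)-\bar\phi_i$. Uniformly in $i$, $\bar\phi_i=o(1)$, and the $W_i$ are bounded martingale differences with conditional variance at most $1+o(1)$.

The call contributes the factor

$$\frac{1+\tau\phi(x_i,\xi_i)/\Lambda}{1+\tau\bar\phi_i/\Lambda}$$

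to the likelihood ratio. Let $\Lambda^2\mathcal I_n$ be the sum of the conditional variances. The log-likelihood ratio of the whole transcript is then

$$\frac\tau\Lambda\sum_iW_i-\frac{\tau^2}2\mathcal I_n+o_{\mathbb P}(1),\qquad \mathcal I_n\le\gamma+o(1).$$

Fix $\gamma'>\gamma$. Append one observation that is conditionally $N(\tau\sqrt{\gamma'-\mathcal I_n},1)$, which the algorithm ignores. The log-likelihood ratio becomes $\tau Z_n-\frac12\tau^2\gamma'+o_{\mathbb P}(1)$. Splitting the Gaussian term into many small increments, the martingale central limit theorem gives $Z_n\Rightarrow N(0,\gamma')$ under $\tau=0$.

For experiments with such an expansion, the local asymptotic minimax theorem [17, Theorem 3.11.5] states that any estimators $\hat\tau_n$ satisfy, for every $u>0$,

$$\sup_{T\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in T}\ \mathbb P_\tau(|\hat\tau_n-\tau|>u)\ \ge\ \mathbb P(|\mathcal N|>u\sqrt{\gamma'}).$$

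Apply this to $\hat\tau_n=\log(\hat p_n/p_n^0)/\sigma'$ with any $u>\delta/\sigma'$, and use (6.11). Letting $u\downarrow\delta/\sigma'$, $\gamma'\downarrow\gamma$ and $\eta\downarrow0$ proves the theorem. ∎

### 6.4. Proof of Theorem 3.3

(a) Replace $\omega$ by $\min\{\omega,(\Lambda\varepsilon^r)^{-1/2}\}$. This still tends to infinity, and (6.7) is unaffected. The final resolution now satisfies $s/\varepsilon\to\infty$.

Perform a single final run, with unit weights, along the initial path of Construction 3.2, and return $\hat p(Q)=\int_Q\hat g$. With probability tending to one, the run is well placed and $\mathcal Y$ is the whole ball of radius $\varrho\varepsilon$. By (6.1), (6.7) and Proposition 4.1,

$$\mathcal E_n\le\Lambda\kappa+o_{\mathbb P}(1)\le\gamma^{-1/2}\Xi+o_{\mathbb P}(1).$$

Markov's inequality gives the claim.

(b) Translate so that $x_0=0$. Let $\nu=N(e_1,I)$ and $\bar y_n=e_1$, where $e_1$ is the first basis vector. Then $z_y(t)=(ty,\,y-e_1)$.

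As in Section 6.3, choose a trigonometric polynomial $\phi(\xi_1)$ with small frequencies that is orthogonal under $\nu$ to all polynomials of degree at most $k$, but not to $\xi_1^{k+1}$. Let $\chi\ge0$ be smooth, compactly supported in $(0,1)\times(-\frac12,\frac12)$, and positive at $(\frac12,0)$. Put $s=\Lambda^{-1/r}$, so that $\varepsilon/s\to\infty$. For integers $1\le i\le\varepsilon/s$, define

$$\nu^i(d\xi\mid x)=\Big(1+\frac\tau\Lambda\,\chi\Big(x_1,\frac{x_2}{sx_1}-i\Big)\phi(\xi_1)\Big)\nu(d\xi).$$

For a small fixed $\tau>0$ and $K$ large, these kernels satisfy Condition 2.1, because $\Lambda s^r=1$. They differ from $\nu$ on disjoint sets that avoid the path $X^0$. Any choice $i=i(n)$ therefore gives an admissible sequence.

Let $y_i=(1+\varepsilon)(e_1+is\,e_2)$, which is within $3\varepsilon$ of $e_1$. Let $\Delta$ be the change in $H$. Along $z_{y_i}$,

$$|\nabla\Delta|\le\frac C{n\varepsilon}+\frac C{ns}=o(n^{-1/2}),$$

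and

$$n\int_0^1\Delta\,dt\ \longrightarrow\ \tau\int_0^1\chi(t,0)\,dt\int\frac{\phi\,\xi_1^{k+1}}{(k+1)!}\,d\nu\neq0 .$$

Call the absolute value of this limit $3\delta$. By (4.4) and Proposition 4.1, the log-probabilities of the cube containing $y_i$ under $\nu$ and $\nu^i$ differ by $3\delta+o(1)$.

Now consider an algorithm making $O(\Lambda^2)$ calls. Under $\nu$, some $i=i(n)$ has $o(\Lambda^2)$ expected calls in the set where $\nu^i\ne\nu$. Each such call contributes $O(\Lambda^{-2})$ to the relative entropy between the two laws of the transcript. By Pinsker's inequality, their total variation distance tends to zero.

For large $n$, no output is within $\delta$ of both log-probabilities. The two error probabilities therefore sum to at least $1-o(1)$, which proves (b). ∎

## References

[1] Aristoff, D. (2018). Analysis and optimization of weighted ensemble sampling. *ESAIM Math. Model. Numer. Anal.* **52**, 1219–1238.

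[2] Berenbrink, P., Hammer, D., Kaaser, D., Meyer, U., Penschuck, M. and Tran, H. (2020). Simulating population protocols in sub-constant time per interaction. arXiv:2005.03584.

[3] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Prob.* **10**, 672–688.

[4] Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* **736**, 5–23.

[5] Dean, T. and Dupuis, P. (2009). Splitting for rare event simulation: a large deviation approach to design and analysis. *Stoch. Process. Appl.* **119**, 562–587.

[6] Duffield, N. G., Lewis, J. T., O'Connell, N., Russell, R. and Toomey, F. (1995). Entropy of ATM traffic streams: a tool for estimating QoS parameters. *IEEE J. Sel. Areas Commun.* **13**, 981–990.

[7] Dupuis, P. and Johnson, D. (2015). Moderate deviations for recursive stochastic algorithms. *Stoch. Systems* **5**, 87–119.

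[8] Dupuis, P. and Johnson, D. (2017). Moderate deviations-based importance sampling for stochastic recursive equations. *Adv. Appl. Prob.* **49**, 981–1010.

[9] Dupuis, P. and Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Operat. Res.* **32**, 723–757.

[10] Feuerverger, A. (1989). On the empirical saddlepoint approximation. *Biometrika* **76**, 457–464.

[11] Gasteratos, I., Salins, M. and Spiliopoulos, K. (2022). Importance sampling for stochastic reaction-diffusion equations in the moderate deviation regime. arXiv:2206.00646.

[12] Huang, Z. and Lam, H. (2019). On the impacts of tail model uncertainty in rare-event estimation. In *Proc. 2019 Winter Simulation Conference*, IEEE.

[13] Koshevnik, Yu. A. and Levit, B. Ya. (1976). On a non-parametric analogue of the information matrix. *Theory Prob. Appl.* **21**, 738–753.

[14] Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

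[15] Morse, M. R. and Spiliopoulos, K. (2018). Importance sampling for slow-fast diffusions based on moderate deviations. arXiv:1805.10229.

[16] Petrack, J. and Doty, D. (2025). Exactly simulating stochastic chemical reaction networks in sub-constant time per reaction. arXiv:2508.04079.

[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[18] Vanden-Eijnden, E. and Weare, J. (2012). Rare event simulation of small noise diffusions. *Commun. Pure Appl. Math.* **65**, 1770–1803.

[19] Wentzell, A. D. (1990). *Limit Theorems on Large Deviations for Markov Stochastic Processes*. Kluwer, Dordrecht.
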